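# The price of exact feasibility in smoothed chance-constrained optimization with polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract** Bernhard, Liers and Stingl solve non-convex joint chance-constrained problems by smoothing and penalization. Their solutions are nearly feasible, and they raise the probability level to reduce the remaining violation. We determine the worst-case cost of removing this violation. We assume polynomial data, a compact semialgebraic decision set and an analytic density restricted to a compact semialgebraic set. Without the correction, global solutions always converge at a polynomial rate, because the chance constraint satisfies a Hölder error bound. Exact feasibility is far more expensive. With $n\ge2$ decision variables and three uniformly distributed parameters, a feasible $\epsilon$-optimal stationary point can require a smoothing parameter that is a tower of $n-1$ exponentials, whatever the penalty parameter and the level. Our examples satisfy two mild conditions: an optimal solution is a limit of strictly feasible points, and no constraint vanishes identically in the random parameters. Under these conditions we prove upper bounds of the same height for global solutions. For $n\ge2$, the worst-case height is $0$ for one random parameter, $1$ for two, and $n-1$ for three or more.

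## 1 Introduction

This paper concerns the joint chance-constrained problem

$$\begin{aligned}\min_{x}\quad& g_0(x)\\ \text{s.t.}\quad& F(x):=\mathbb P_{\delta\sim\mu}\big(g_j(x,\delta)\ge0\ \ \forall j=1,\dots,\mathcal J\big)\ge p\\ &x\in\mathcal X\end{aligned}\qquad(P)$$

with $x\in\mathbb R^n$, $\delta\in\mathbb R^d$ and $p\in(0,1)$. Bernhard et al. [2024] smooth the probability with a parameter $\beta$, penalize the constraint with a parameter $\lambda$, and compute stationary points of the resulting function. They prove convergence of global solutions for each of the two approximations, without rates. Both approximations relax $(P)$, so the computed points tend to be slightly infeasible. As a remedy, the authors use a higher level $p+\tilde\epsilon$, which they tune by bisection.

We ask how far these results can be made quantitative for polynomial data and distributions such as the uniform one on a polytope (Assumption 1). If small violations are accepted, parameters polynomial in $1/\epsilon$ always bring global solutions within distance $\epsilon$ of the optimal set. If exact feasibility is required, the answer is governed by

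$$H=H(n,d):=\begin{cases}0,&d=1,\\ \min\{1,n-1\},&d=2,\\ n-1,&d\ge3.\end{cases}$$

Write $\exp_k$ for the $k$-fold iterated exponential, with $\exp_0$ the identity. Under two mild conditions (Assumption 2), parameters of size $\exp_H(\epsilon^{-C})$ and a suitable level make all global solutions feasible and $\epsilon$-optimal. For all $n,d\ge2$ we construct an instance satisfying both assumptions on which no stationary point has these two properties unless $\beta^2>\exp_H(1/\epsilon)$. This lower bound holds for every level and every penalty parameter. It also covers the "Steepening of Gradients" of Bernhard et al. [2024].

Convergence without rates is known for many approximations of $(P)$; see Pagnoncelli et al. [2009], Geletu et al. [2017] and Peña-Ordieres et al. [2020]. Luedtke and Ahmed [2008] raise the level to obtain feasible points from samples. Cao and Zavala [2020] bound the smoothing error in the probability. Quantitative stability of solutions is available under metric regularity and growth conditions (Henrion and Römisch [1999]), which we do not assume.

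For deterministic analytic constraints, Hölder error bounds follow from the Łojasiewicz inequality (Luo and Pang [1994]). That argument does not apply to $F$, because integration creates logarithms (Lion and Rolin [1998], Comte et al. [2000], Cluckers and Miller [2011]). Functions built from logarithms can have exponentially flat zero sets (Kaiser and Opris [2020, Example 2.9]). Parametric suprema of such integrals are studied by Buggenhout et al. [2026]. Exponential Łojasiewicz inequalities are known in the Pfaffian setting (Gabrielov [1995], Vorobjov [2026]). For our problem, the growth theorem of van den Dries and Miller [1994] gives a tower of unspecified height, for nearly feasible and feasible solutions alike. To our knowledge, neither the absence of towers in the first case nor their exact height in terms of $n$ and $d$ in the second has appeared in the literature.

Chapter 2 introduces the approximation and basic estimates. Chapter 3 treats nearly feasible solutions, and Chapter 4 proves the upper bounds for feasible ones. Chapter 5 contains the lower bounds, and Chapter 6 lists open questions.

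## 2 Approximations and probability functions

We impose the following assumption throughout.

**Assumption 1.** *The functions $g_0,\dots,g_{\mathcal J}$ are polynomials, $\mathcal X$ is compact and semialgebraic, and $(P)$ is feasible. The measure $\mu$ has density $\varrho\,\chi_\Delta$, where $\Delta$ is a compact semialgebraic subset of a compact box $Q$ and $\varrho$ is analytic on a neighbourhood of $Q$.*

By Fatou's lemma, $F$ is upper semicontinuous. Hence the feasible set $S$ and the optimal set $S^*$ are compact and non-empty. Let $v^*$ be the optimal value. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $g_0(x)\le v^*+\epsilon$, and *strictly feasible* if $F(x)>p$. Constants may depend on the instance and the smoothing function, and may change from line to line.

### 2.1 The approximation problem

Following Bernhard et al. [2024], put

$$g(x,\delta)=-\sum_{j=1}^{\mathcal J}\min\{0,g_j(x,\delta)\}^2,\qquad \sigma(y)=\nu(\tanh(y+\gamma)+1),$$

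where $\nu>1/2$ and $\gamma$ is determined by $\sigma(0)=1$. We use that

$$0<\sigma(y)\le Ce^{2y},\qquad \sigma'>0,\qquad |(\log\sigma')'|\le2.\tag{1}$$

Let $F_{\beta,r}(x)=\int\sigma\big(\beta(g(x,\delta)-r)\big)\,\mu(d\delta)$. For $\beta,\lambda>0$, a level $q$ and a finite set $\mathcal R\subset(-\infty,0]$ containing $0$, the approximation problem is

$$\min_{x\in\mathcal X}\ g_0(x)+\frac\lambda2\sum_{r\in\mathcal R}\max\{0,\,q-F_{\beta,r}(x)\}^2.\qquad(P_{app})$$

The basic method has $q=p$ and $\mathcal R=\{0\}$. Larger sets $\mathcal R$ give the steepened version. All our constants are independent of $\mathcal R$.

Define $G(x,t)=\mathbb P(g_j(x,\delta)\ge-t\ \forall j)$ and $N_j(x)=\max_{\delta\in Q}|g_j(x,\delta)|$. Let $D\ge1$ bound the degrees of the $g_j$ in $\delta$.

**Lemma 1.** *For $x,\tilde x\in\mathcal X$ and $t\ge0$,*

$$G(x,t)\le F(\tilde x)+C\sum_{j:\,N_j(\tilde x)>0}\left(\frac{t+\|x-\tilde x\|}{N_j(\tilde x)}\right)^{1/D}.$$

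*Proof.* If $\delta$ is counted by $G(x,t)$ but not by $F(\tilde x)$, then $-t-C\|x-\tilde x\|\le g_j(\tilde x,\delta)<0$ for some $j$. In particular $N_j(\tilde x)>0$. By Brudnyi and Ganzburg [1973], a non-zero polynomial $P$ of degree at most $D$ satisfies

$$\operatorname{vol}\{\delta\in Q:|P(\delta)|\le s\}\le4d\operatorname{vol}(Q)\,\big(s/\max\nolimits_Q|P|\big)^{1/D}.$$

The claim follows because the density is bounded. □

**Lemma 2.** *Let $\hat x\in\mathcal X$ satisfy $F(\hat x)\ge q$, and let $t=\min\{\beta,\lambda\}^{-1/4}$ be below a constant independent of $q$ and $\hat x$. Then every global solution $x$ of $(P_{app})$ satisfies $g_0(x)\le g_0(\hat x)$ and $G(x,t)\ge q-t$.*

*Proof.* Since $F_{\beta,r}\ge F$, the penalty vanishes at $\hat x$. Comparing objective values gives $g_0(x)\le g_0(\hat x)$ and $F_{\beta,0}(x)\ge q-Ct^2$. Moreover,
$$F_{\beta,0}(x)\le G(x,t)+\sigma(-\beta t^2)\le G(x,t)+Ce^{-2/t^2}.$$
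For small $t$, the two errors sum to at most $t$. □

### 2.2 Structure of the probability function

We call a set or function *subanalytic* if it is definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. It is *power-subanalytic* if it is definable after adding all real powers, and *definable* if it is definable in $\mathbb R_{\rm an,exp}$. These three structures are o-minimal. We freely use cell decomposition, piecewise smoothness and closure under first-order definitions; see van den Dries and Miller [1996]. The germs at $+\infty$ of definable functions form an ordered field closed under differentiation, and each germ has a limit in $[-\infty,\infty]$.

We need two further published results.

**(A)** If $\Psi(y,T)$ is power-subanalytic, there is an $N$ such that, for every $y$, we have $|\Psi(y,T)|<T^N$ for all sufficiently large $T$ (Miller [1994]).

**(B)** The integral of a bounded subanalytic function $A(x,\delta)$ over $\delta$ in a box is a finite sum of finite products of subanalytic functions of $x$ and logarithms of positive subanalytic functions of $x$. If $\delta$ is scalar, the integral has the form

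$$a_0(x)+\sum_i a_i(x)\log b_i(x)\tag{2}$$

with subanalytic $a_i$ and $b_i>0$. See Lion and Rolin [1998], Comte et al. [2000], and Theorem 1.3 of Cluckers and Miller [2011]. Formula (2) is the one-variable step in their proofs: the prepared integrand is integrated termwise, and only the power $-1$ produces a logarithm.

**Lemma 3.** *The functions $F$ and $G$ are sums of products as in (B), and hence definable. For $d=1$, $F$ is subanalytic. For $d=2$, $F$ has the form (2).*

*Proof.* The first claim is (B). For the others, integrate over $\delta_d$ first. The domain consists of boundedly many intervals with semialgebraic endpoints, and $\varrho$ has a primitive in $\delta_d$ that is analytic near $Q$. So this inner integral is subanalytic. For $d=2$, apply (2) to the remaining integral. □

## 3 Theory for nearly feasible solutions

We first show that the logarithms in $F$ do not destroy polynomial convergence when the constraint is relaxed.

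The proof uses the field $\mathbb T$ of logarithmic-exponential series and the truncation technique of van den Dries et al. [1997, 2001]. Its elements are formal series $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients over a divisible ordered group of monomials. We use the following facts from these papers.

- $\mathbb T$ is an elementary extension of $\mathbb R_{\rm an,exp}$, so first-order statements transfer from $\mathbb R$ to $\mathbb T$.
- Every initial segment of a series in $\mathbb T$ belongs to $\mathbb T$.
- Restricted analytic functions are evaluated by Taylor expansion at the constant terms of their arguments.
- If $a=c\,\mathfrak m(1+\eta)$ with $c>0$ real and $\eta$ infinitesimal, then $a^s=c^s\mathfrak m^s(1+\eta)^s$ for rational $s$, and $\log a=\log c+\log\mathfrak m+\log(1+\eta)$. The terms in $\eta$ are expanded as power series, and all monomials of $\log\mathfrak m$ exceed $1$.

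In addition, every subanalytic function is piecewise a composition of field operations, roots and restricted analytic functions (van den Dries et al. [1994]).

**Theorem 1.** *Under Assumption 1 there is an $\alpha>0$ such that, for all small $t>0$ and all $x\in\mathcal X$,*

$$G(x,t)\ge p-t,\quad g_0(x)\le v^*+t\qquad\Longrightarrow\qquad \operatorname{dist}(x,S^*)\le t^\alpha.$$

*Proof.* Let $\rho(t)$ be the largest distance from $S^*$ of a point satisfying the two conditions. This function is definable. If the claim fails, o-minimality gives, for each $N$, an interval $(0,t_N)$ on which $\rho(t)>t^{1/N}$. Fix a positive infinitesimal $t\in\mathbb T$. By transfer, there is a point $x\in\mathcal X(\mathbb T)$ that satisfies the two conditions and

$$\operatorname{dist}(x,S^*)>t^{1/N}\quad\text{for all }N\in\mathbb N.\tag{3}$$

Call $a\in\mathbb T$ *negligible* if $|a|\le t^{1/N}$ for some $N$. Let $\mathfrak G$ be the group of monomials with $t^{1/N}<\mathfrak m<t^{-1/N}$ for all $N$. Let $\mathbb K\subset\mathbb T$ consist of the series whose monomials all lie in $\mathfrak G$. The only negligible element of $\mathbb K$ is $0$. Negligibility is preserved by sums, roots and division by non-zero elements of $\mathbb K$.

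The expansion rules show that $\mathbb K$ is a field closed under roots and restricted analytic functions. It is therefore closed under all subanalytic functions. It is also closed under logarithms of positive elements. Indeed, for $\mathfrak m\in\mathfrak G$ we have $|\log\mathfrak m|\le\log(1/t)<t^{-1/N}$ for all $N$. As the monomials of $\log\mathfrak m$ exceed $1$, they lie in $\mathfrak G$. By Lemma 3, $F$ maps points of $\mathcal X(\mathbb T)\cap\mathbb K^n$ into $\mathbb K$.

The coordinates of $x$ are bounded by a real number, so their monomials are at most $1$. Delete all terms whose monomials are outside $\mathfrak G$. This truncation gives a point $\tilde x\in\mathbb K^n$ for which $\|x-\tilde x\|$ is negligible.

Now $\operatorname{dist}(\tilde x,\mathcal X)$ and $\max\{0,g_0(\tilde x)-v^*\}$ are negligible elements of $\mathbb K$, so both vanish. Each $N_j(\tilde x)$ lies in $\mathbb K$. Hence Lemma 1, transferred to $\mathbb T$, shows that $\max\{0,p-F(\tilde x)\}$ is negligible. It lies in $\mathbb K$ and vanishes as well. Thus $\tilde x\in S^*(\mathbb T)$, which contradicts (3). □

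**Corollary 1.** *Under Assumption 1 there are $\alpha,C>0$ with the following properties.*

1. *$\operatorname{dist}(x,S)\le C\max\{0,p-F(x)\}^\alpha$ for all $x\in\mathcal X$.*
2. *For $q=p$ and all sufficiently large $\beta,\lambda$, every global solution $x$ of $(P_{app})$ satisfies $\operatorname{dist}(x,S^*)\le\min\{\beta,\lambda\}^{-\alpha}$.*

*Proof.* For the first claim, apply Theorem 1 with $g_0=0$ and $t=p-F(x)$. Larger violations are covered by the boundedness of $\mathcal X$. For the second, combine Theorem 1 with Lemma 2 for $\hat x\in S^*$. □

**Remark 1.** Bounded support cannot be dropped from the error bound. Take $\mathcal X=[0,1]$, $p=1/2$, $g_1=\delta_1$ and $g_2=1-x\delta_2$ with standard normal $\delta$. Then $S=\{0\}$, but $p-F(x)\le e^{-1/(2x^2)}$.

## 4 Theory for feasible solutions

Exact feasibility requires an additional assumption.

**Assumption 2.** *Some optimal solution is a limit of strictly feasible points, and $N_j(x)>0$ for all $j$ and all $x\in\mathcal X$.*

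The first condition is used by Pagnoncelli et al. [2009] and is Assumption 3.3 of Peña-Ordieres et al. [2020]. The second says that $\mathbb P(g_j(x,\delta)=0)=0$. It excludes the discontinuity in Example 1 of Bernhard et al. [2024].

The room available for raising the level is the *margin*

$$\Pi(\epsilon)=\max\{F(x)-p:\ x\in\mathcal X,\ g_0(x)\le v^*+\epsilon\}.$$

Under Assumption 2 it is positive for $\epsilon>0$. If some optimal point is strictly feasible, $\Pi$ is bounded away from zero, and Lemmas 4 and 5 below are trivial. We exclude this case in their proofs.

Then the set $Y_u=\{x\in\mathcal X:g_0(x)=v^*+1/u\}$ contains a strictly feasible point for arbitrarily large $u$. By o-minimality it does so for all large $u$. Let $x(u)$ be the lexicographic maximizer of $(F(x),x_1,\dots,x_n)$ over $Y_u$. This curve is definable, and

$$\Pi(1/u)\ge F(x(u))-p>0.\tag{4}$$

### 4.1 Two random parameters

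For $d=2$ the function $F$ is linear in the logarithms. We use this to isolate one positive term and make it dominate the others.

**Lemma 4.** *Let Assumptions 1 and 2 hold and $d=2$. Then $\Pi(\epsilon)\ge\exp(-\epsilon^{-C})$ for some $C$ and all small $\epsilon$.*

*Proof.* Write $F-p$ in the form (2). Consider the real span of the germs $\log b_i(x(u))$ modulo bounded germs. Since quotients of germs have limits, Gaussian elimination gives a basis $L_1,\dots,L_k$ with $L_j\to+\infty$ and $L_{j+1}/L_j\to0$. Each $L_j$ equals $\log B_j(x(u))$, where $B_j$ is a product of real powers of the $b_i$. Put $B_{k+1}=e$ and $L_{k+1}=1$.

Each $b_i$ is a product of real powers of $B_1,\dots,B_k$ and a factor that, along the curve, stays in a compact interval $I\subset(0,\infty)$. The logarithm restricted to $I$ is subanalytic. Hence there is a power-subanalytic set $\Omega\subset\mathcal X$, containing $x(u)$ for large $u$, on which $B_j\ge1$ and

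$$F-p=\sum_{j=1}^{k+1}A_j\log B_j$$

with power-subanalytic $A_j$.

Let $l$ be the index of a summand that is eventually largest along the curve. The sum is positive, so along the curve $A_l>0$ and $|A_j|L_j\le(k+1)A_lL_l$ for all $j$. Shrink $\Omega$ so that $A_l>0$ on it, and define

$$\begin{aligned}\eta&=\max\big(\{|g_0-v^*|\}\cup\{|A_j|/A_l:j<l\}\big),\\ M&=\max\big(\{1\}\cup\{|A_j|/A_l,\ B_j:j>l\}\big),\\ B&=\max\{1/A_l,B_1,\dots,B_{k+1}\}.\end{aligned}$$

Along the curve, $\eta\to0$. We distinguish two cases.

1. $l=k+1$.

   For small $\epsilon$, the set $\{\eta\le\epsilon\}$ is non-empty. By (A), it contains a point with $B\le\epsilon^{-N}$, where $N$ is fixed. At this point
   $$F-p\ge A_l(1-k\eta\log B)\ge\epsilon^N/2.$$

2. $l\le k$.

   Along the curve, $B_l\to\infty$ and $\log M=o(\log B_l)$. Fix $\epsilon$. If $B_l$ were bounded on $\{\eta\le\epsilon,\,M\le K\}$ for every $K$, the bound would be polynomial in $K$ by (A). The curve rules this out. So $B_l$ is unbounded on this set for some $K$. Applying (A) to the infimum of such $K$, we may take $K=\epsilon^{-N}$ for small $\epsilon$.

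   It follows that
   $$\Psi(\epsilon,T)=\inf\{B(x):x\in\Omega,\ \eta(x)\le\epsilon,\ M(x)\le\epsilon^{-N},\ B_l(x)\ge T\}$$
   is finite for all $T$. By (A), there is a fixed $N'$ with $\Psi(\epsilon,T)<T^{N'}$ for $T$ above a threshold depending on $\epsilon$. The infimum of the thresholds in $[1,\infty)$ is power-subanalytic, so it is polynomially bounded in $1/\epsilon$. We may therefore take $T=\exp(4k\epsilon^{-2N})$. For small $\epsilon$ we obtain a point with $\eta\le\epsilon$, $A_l\ge T^{-N'}$ and
   $$\frac{F-p}{A_l}\ge\log B_l-k\eta\log B-kM^2\ge(1-kN'\epsilon)\log T-k\epsilon^{-2N}\ge1.$$
   Thus $\Pi(\epsilon)\ge\exp(-4kN'\epsilon^{-2N})$. □

### 4.2 Any number of random parameters

For general $d$ we count the orders of growth that can occur along $x(u)$. For a tuple $y$ of definable germs, let $\langle y\rangle$ be the field of all germs $A(y(u))$ with $A$ subanalytic. Call positive germs $b_1,\dots,b_k$ *independent* if no product $\prod b_i^{s_i}$ with $s\in\mathbb Q^k\setminus\{0\}$ has a finite non-zero limit. The valuation inequality (Wilkie [1996], van den Dries [1997]) gives:

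**(C)** If $y$ has $N$ entries, an independent family in $\langle y\rangle$ has at most $N$ members.

**Lemma 5.** *Under Assumptions 1 and 2, $\Pi(\epsilon)\ge1/\exp_{n-1}(\epsilon^{-C})$ for some $C$ and all small $\epsilon$.*

*Proof.* We build a field that contains $F(x(u))$, has at most $n+1$ generators, and is closed under differentiation.

*Step 1: Construction of the field.* The germ $u=1/(g_0(x(u))-v^*)$ belongs to $\langle x\rangle$. Extend it to a maximal independent family $b_1=u,b_2,\dots,b_k$ in $\langle x\rangle$. By (C), $k\le n$. Write $b_i=B_i(x)$ with $B_i$ positive and subanalytic.

By maximality, every positive germ in $\langle x\rangle$ is a product of rational powers of the $b_i$ and a factor with a finite positive limit. Apply this to the arguments of the logarithms in $F$. As in Lemma 4, we obtain a subanalytic function $A$ and a subanalytic set $\Omega\subset\mathcal X$, containing $x(u)$ for large $u$, such that

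$$F=A(\,\cdot\,,\log B_1,\dots,\log B_k)\quad\text{on }\Omega.\tag{5}$$

Let $E=\langle x,\log b_1,\dots,\log b_k\rangle$. Choose a tuple $z$ of minimal length $N$ with $E=\langle z\rangle$. Write $x=X(z)$ and $\log b_i=L_i(z)$ with subanalytic $X$ and $L=(L_1,\dots,L_k)$.

The curve $z(u)$ cannot eventually lie in a subanalytic set with empty interior. Otherwise it would eventually lie in a non-open cell, and one coordinate would be a subanalytic function of the others. This would contradict minimality. Consequently:

$(*)$ A subanalytic condition that holds at $z(u)$ for all large $u$ holds in a neighbourhood of $z(u)$ for all large $u$.

Likewise, every subanalytic function is $C^2$ near $z(u)$ for large $u$.

*Step 2: $N\le n+1$, and $E$ is closed under differentiation.* Consider the map

$$\Theta=\big(g_0\circ X,\ L_1-\log(B_1\circ X),\ \dots,\ L_k-\log(B_k\circ X)\big).$$

It satisfies $\Theta(z(u))=(v^*+1/u,0,\dots,0)$. Its Jacobian $J$ is subanalytic, because differentiation removes the logarithms. We claim that the matrix $J(z)\in E^{(k+1)\times N}$ has trivial kernel over $E$.

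Let $V$ be a subanalytic vector field with $J(z)V(z)=0$. By $(*)$, $JV=0$ near $z(u)$. For large $u$, let $\zeta(s)$ be the integral curve of $V$ with $\zeta(0)=z(u)$, considered for small $|s|$. Then $\Theta$ is constant along $\zeta$. By $(*)$ we also have $X(\zeta(s))\in\Omega$. So $X(\zeta(s))\in Y_u$, and (5) gives $F(X(\zeta(s)))=\Phi(\zeta(s))$ for the subanalytic function $\Phi=A(X,L)$.

Since $x(u)$ maximizes $F$ on $Y_u$, we have $\nabla\Phi\cdot V=0$ at $z(u)$. This holds for all large $u$, so by $(*)$ it holds nearby. Thus $\Phi$ is constant along $\zeta$, and all points $X(\zeta(s))$ maximize $F$ on $Y_u$. By the lexicographic choice of $x(u)$, the same argument now applies successively to $X_1,\dots,X_n$. Hence $X$ is constant along $\zeta$. Since $\Theta$ is constant, so is $L$.

Finally, $z\in E^N$ gives a subanalytic identity $z=Z(X(z),L(z))$, which by $(*)$ holds near $z(u)$. So $\zeta$ is constant and $V(z)=0$. This proves the claim.

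It follows that $N\le k+1\le n+1$. Differentiating along the curve gives $J(z)z'=(-u^{-2},0,\dots,0)^T$. As $J(z)$ has a left inverse over $E$, we get $z'\in E^N$. By the chain rule, $E$ is closed under differentiation.

*Step 3: Counting orders of growth.* This step follows the rank argument of Rosenlicht [1983]. Define germs in $E$ by

$$w_0=\max\{u,\ 1/(F(x(u))-p)\},\qquad w_{i+1}=\max\{u,\ w_i'/w_i\}.$$

Since $1/\log w_i\to0$, its derivative also tends to $0$. Hence $w_i'/w_i\le(\log w_i)^2$ eventually.

Suppose that none of $w_0,\dots,w_{n-1}$ is bounded by a power of $u$. Then in the list
$$w_0,\ \dots,\ w_{n-1},\ u,\ \log u$$
each germ exceeds every power of the next, and all tend to infinity. These are $n+2$ independent germs in $E$, contradicting (C). So $w_l\le u^C$ for some $l\le n-1$.

Each $w_{i+1}$ is eventually increasing, so integration gives $\log w_i\le C+u\,w_{i+1}\le w_{i+1}^3$ for large $u$. Applying this $l$ times yields $w_0\le\exp_l(u^{C'})\le\exp_{n-1}(u^{C'})$. The lemma follows from (4). □

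### 4.3 Choice of the parameters

**Theorem 2.** *Under Assumptions 1 and 2 there is a $C>0$ such that, for all small $\epsilon>0$,*

$$\Pi(\epsilon)\ge\tilde\epsilon:=1/\exp_H(\epsilon^{-C}).$$

*For $q=p+\tilde\epsilon$ and $\beta,\lambda\ge\tilde\epsilon^{-5D}$, every global solution of $(P_{app})$ is feasible for $(P)$ and $\epsilon$-optimal.*

*Proof.* For $d=1$, the positive function $\Pi$ is subanalytic by Lemma 3, and (A) gives the bound. Lemmas 4 and 5 cover the other cases.

Choose an $\epsilon$-optimal $\hat x$ with $F(\hat x)\ge q$. By Lemma 2, a global solution $x$ is $\epsilon$-optimal and satisfies $G(x,t)\ge q-t$ with $t\le\tilde\epsilon^{5D/4}$. The functions $N_j$ are bounded away from zero on $\mathcal X$. Lemma 1 with $\tilde x=x$ therefore gives $F(x)\ge p+\tilde\epsilon-C'\tilde\epsilon^{5/4}>p$ for small $\epsilon$. □

## 5 Analytical examples

We now show that the height $H$ cannot be reduced. Let $n,d\ge2$ and $p\in(0,1)$, and put $\mathcal X=[-1,1]\times[0,1]^{n-1}$ and $g_0(x)=x_1$.

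### 5.1 Construction of the instance

For $d\ge3$, define

$$W=x_2\cdots x_n,\qquad h=W^2\Big(1-\sum_{k=1}^{n-1}\big(2-x_k\log(1/x_{k+1})\big)^2\Big).\tag{6}$$

For $d=2$, define $W=x_2$ and $h=W^2(x_1\log(1/x_2)-1)$. In both cases set $h=0$ where $W=0$. Formula (6) is a logarithmic version of the chains that give large Łojasiewicz exponents for polynomials; see Kollár [1999].

**Lemma 6.** *We have $h\le W$ on $\mathcal X$. If $h(x)\ge0$ and $W(x)>0$, then $x_1>0$ and $W(x)\le1/\exp_H(1/x_1)$. The origin is a limit of points with $h>0$.*

*Proof.* The first claim follows from $W\le1$ and $y\log(1/y)\le1$. If $h\ge0$ and $W>0$, then $x_k\log(1/x_{k+1})\ge1$ for $k=1,\dots,H$. Thus $x_1>0$ and $1/x_{k+1}\ge\exp(1/x_k)$. Since $W\le x_{H+1}$, the second claim follows. For the third, take $x_{k+1}=e^{-2/x_k}$ for all $k$ and let $x_1\downarrow0$. □

Next we realize $h$ by a chance constraint. For $y\in[0,1]$, the set $\{\xi\in[0,1]^k:\xi_1\cdots\xi_k\le y\}$ has volume

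$$\ell_k(y)=y\sum_{i=0}^{k-1}\frac{\log^i(1/y)}{i!}.$$

The functions $y$, $y\log y$ and $y\log^2y$ are linear combinations of $\ell_1,\ell_2,\ell_3$, and only the last requires $\ell_3$. Expanding $h$ therefore gives

$$h(x)=W(x)\sum_{m=1}^Mf_m(x)\,\ell_{k_m}(x_{i_m})$$

with polynomials $f_m$, indices $i_m\ge2$ and $k_m\le d$. Fix $\kappa\in(0,1]$ such that $c_m:=\frac12+\kappa Wf_m$ lies in $[0,1]$ on $\mathcal X$ for all $m$.

Consider the unit cubes $Q_m=[3m,3m+1]^d$ for $m=0,\dots,2M$, and the large cube $[T_0,T]^d$ with $T_0=6M+3$. Let $\delta$ be uniform on $\Delta=[0,R]^d$, where

$$pR^d=(T-T_0)^d+M/2+1.$$

Since $p<1$, we can choose $T>T_0$ so large that $R\ge T+1$. We use two groups of constraints.

1. *Constraints that select the cubes.* Put
   $$\omega(y)=-(y-T_0)(y-T)\prod_{m=0}^{2M}(y-3m)(y-3m-1).$$
   Require $\omega(\delta_i)\ge0$ and $(\delta_1-3m-2)(\delta_i-3m-2)\ge0$ for all $i$ and $m=0,\dots,2M$. These inequalities hold exactly on the union of the cubes.

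2. *Constraints that act on one cube each.* For a unit cube, let $\xi$ be $\delta$ minus its lower corner, and put $P_k=\xi_1\cdots\xi_k$. For $m=1,\dots,M$, impose the following, each in the coordinates of its own cube.

| cube | constraints | admitted volume in the cube |
|---|---|---|
| $Q_0$ | $(\xi_1-1-x_1)(\xi_1-1)\ge0$ | $1+\min\{0,x_1\}$ |
| $Q_{2m-1}$ | $(\xi_1-c_m)(\xi_1-1)\ge0$, $\ (P_{k_m}-c_mx_{i_m})(P_{k_m}-1)\ge0$ | $c_m\,\ell_{k_m}(x_{i_m})$ |
| $Q_{2m}$ | $(\xi_1-\frac12)(\xi_1-1)\ge0$, $\ (P_{k_m}-\frac12x_{i_m})(P_{k_m}+1)\ge0$ | $\frac12\big(1-\ell_{k_m}(x_{i_m})\big)$ |

In the interior of the cube, the second factor of each constraint has a fixed sign. The volumes then follow by rescaling $\xi_1$. On every other cube, including the large one, all $|\xi_i|\ge2$, so these constraints hold automatically.

Finally, multiply every constraint function by the positive factor $2+x_1$. This does not change the event. Adding the volumes gives

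$$F(x)=p+R^{-d}\big(\kappa h(x)+\min\{0,x_1\}\big).\tag{7}$$

### 5.2 Lower bound for stationary points

A point is stationary for $(P_{app})$ if a projected gradient step leaves it unchanged. This is the notion used by Bernhard et al. [2024], and it includes all local and global solutions.

**Theorem 3.** *Let $n,d\ge2$ and $p\in(0,1)$. The instance above satisfies Assumptions 1 and 2. For all sufficiently small $\epsilon>0$:*

1. *$\Pi(\epsilon)\le1/\exp_H(1/\epsilon)$.*
2. *If $0<\beta\le\sqrt{\exp_H(1/\epsilon)}$, then for all $\lambda$, $q$ and $\mathcal R$, no stationary point of $(P_{app})$ is both feasible for $(P)$ and $\epsilon$-optimal.*

*Proof.* By (7), every feasible point has $h\ge0$. If $W>0$, Lemma 6 gives $x_1>0$. If $W=0$, then $h=0$, and feasibility means $x_1\ge0$. Hence $v^*=0$ and the origin is optimal. By Lemma 6 it is a limit of strictly feasible points. No constraint is the zero polynomial in $\delta$, so both assumptions hold.

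Put $b=\sqrt{\exp_H(1/\epsilon)}$, and let $x$ be feasible and $\epsilon$-optimal. Then

$$0\le x_1\le\epsilon,\qquad F(x)-p\le W(x)\le b^{-2}.$$

This proves the first claim. For the second, we show that $\partial_1F_{\beta,r}(x)<0$ for all $r$ and all $\beta\le b$, where $\partial_1=\partial/\partial x_1$.

Write $g_j=(2+x_1)\bar g_j$. Then

$$\partial_1g=\frac{2g}{2+x_1}+2(2+x_1)^2\sum_j\max\{0,-\bar g_j\}\,\partial_1\bar g_j.$$

Since $x_1\ge0$, the constraint of $Q_0$ is violated only for $1<\xi_1<1+x_1$. There its derivative $1-\xi_1$ is negative. All other $\bar g_j$ depend on $x_1$ only through the $c_m$, and $|\partial_1c_m|\le CW$. Therefore

$$\partial_1g(x,\delta)\le-\tfrac23|g(x,\delta)|+C_0b^{-2}\quad\text{for all }\delta\in\Delta.\tag{8}$$

Put $s_r=\sigma'(-\beta r)>0$. We estimate the integrand in

$$\partial_1F_{\beta,r}(x)=\beta\int\sigma'(\beta g-\beta r)\,\partial_1g\ d\mu.$$

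Wherever the integrand is positive, (8) gives $\beta|g|\le1$ for large $b$. By (1), the integrand is then at most $e^2s_rC_0b^{-2}$.

Now consider the slab

$$\Sigma=[T+b^{-1/2},\,T+2b^{-1/2}]\times[T_0,T]^{d-1}\subset\Delta.$$

Its measure is a positive constant times $b^{-1/2}$. On $\Sigma$, only the constraint $\omega(\delta_1)\ge0$ is violated. As $T$ is a simple root of $\omega$, there is a constant $K\ge1$ with $1/(Kb)\le|g|\le K/b$ on $\Sigma$. For large $b$, (8) and (1) bound the integrand on $\Sigma$ from above by $-e^{-2K}s_r/(3Kb)$. Altogether,

$$\partial_1F_{\beta,r}(x)\le\beta s_r\big(e^2C_0b^{-2}-c\,b^{-3/2}\big)<0$$

for small $\epsilon$, uniformly in $x$, $r$ and $\beta\le b$.

The derivative of the objective of $(P_{app})$ with respect to $x_1$ is thus

$$1-\lambda\sum_{r\in\mathcal R}\max\{0,q-F_{\beta,r}(x)\}\,\partial_1F_{\beta,r}(x)\ge1.$$

Since $x_1>-1$, every projected gradient step decreases $x_1$. So $x$ is not stationary. □

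In particular, for $\beta$ in this range, no bisection on the level can produce a feasible $\epsilon$-optimal stationary point. On the same instance, the uncorrected global solutions converge polynomially by Corollary 1.

### 5.3 Linear constraints with a random right-hand side

The instance above has few random parameters but constraints of high degree. With more random parameters, the same bound on the margin holds for constraints that are linear in $x$ and quadratic in $\delta$.

**Theorem 4.** *Let $n\ge2$, $p\in(0,1)$, $\mathcal X=[0,1]^n$ and $g_0(x)=x_1$. There is a chance constraint $\mathbb P(Ax\ge a(\delta))\ge p$ that satisfies Assumptions 1 and 2 and has $\Pi(\epsilon)\le1/\exp_{n-1}(1/\epsilon)$ for all $\epsilon>0$. Here $A$ is a constant matrix, $a$ is a polynomial map of degree two, and $\delta$ is uniform on a box whose dimension depends on $n$.*

*Proof.* The function $h$ in (6) is a polynomial with integer coefficients in the $x_i$ and $\ell_2(x_i)$. Apply the identity
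$$1-\prod_l\phi_l=\sum_l(1-\phi_l)\prod_{l'<l}\phi_{l'}$$
to its negative terms. This writes $h$ plus a constant as a finite sum of products of the factors $x_i$, $1-x_i$, $\ell_2(x_i)$ and $1-\ell_2(x_i)$. These factors are the areas cut out of the unit square by

$$\xi\le x_i,\qquad\xi\le1-x_i,\qquad\xi(1-\xi')\le x_i,\qquad\xi\xi'\ge x_i,$$

respectively. All four inequalities hold when $\xi,\xi'\le-2$.

Give each product its own group of $k$ coordinates, where $k$ is large enough to provide a separate pair for every factor. Impose the corresponding inequalities, and let all coordinates be independent and uniform on $[-R,1]$. Add the constraints $(\xi+1)(\xi'+1)\ge1$ for coordinates in the same group, including $\xi=\xi'$. Add $\xi+\xi'\le-1$ for coordinates in different groups.

The added constraints say that each group lies in $[0,1]^k$ or in $[-R,-2]^k$, and that at most one group lies in $[0,1]^k$. So the system holds with probability $p_R+\kappa_Rh(x)$, where $0<\kappa_R\le1$ and $p_R\to1$ as $R\to\infty$. Choose $R$ with $p_R>p$. Add one more coordinate, uniform on $[0,1]$, and require it to be at most $p/p_R$. Then $F=p+\kappa h$ with $0<\kappa\le1$, and no constraint is the zero polynomial in $\delta$. The remaining claims follow from Lemma 6. □

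**Remark 2.** A small margin also limits Monte-Carlo feasibility checks. Suppose a test sees only whether the constraints hold at $x$ in each of $N$ independent samples. Suppose it accepts with probability at most $1/3$ whenever the success probability is below $p$. By coupling, it accepts a feasible $x$ with probability at most $1/3+N(F(x)-p)$. In Theorem 4, accepting a feasible $\epsilon$-optimal point with probability $2/3$ therefore requires $N\ge\frac13\exp_{n-1}(1/\epsilon)$.

**Remark 3.** The lower bounds are worst-case statements. For fixed data, the optimal value is a definable function of $p$, so it is differentiable at all but finitely many feasible levels. At every point of differentiability with $p<\max_{\mathcal X}F$, we have $\Pi(\epsilon)\ge c\,\epsilon$ for small $\epsilon$. Our constructions show that any prescribed $p$ can be an exceptional level.

## 6 Conclusion

Under Assumption 1, the convergence of global solutions shown by Bernhard et al. [2024] can be strengthened to a polynomial rate, jointly in the smoothing and penalty parameters and without a constraint qualification. No such improvement is possible for exactly feasible solutions once $n,d\ge2$. Under Assumption 2, their worst-case cost is a tower of exponentials of height exactly $H(n,d)$, and three random parameters already give the largest height.

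Our proofs give no explicit values for the exponents $\alpha$ and $C$, and the upper bounds concern global solutions only. We do not know whether the full height occurs when the degree and the number of random parameters are both fixed, or whether towers can occur for gas network constraints.
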